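# Product-form equilibria of infinitesimally over-dispersed queuing networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lévy white noise in the service rates of a queuing network makes customers move in batches, so that the flows become infinitesimally over-dispersed. We ask when such a network keeps a product-form equilibrium for every population size. We consider closed networks with independent noises at the nodes, in which each batch is routed as a whole. Assuming non-reversible routing or station balance, we show that some nontrivial noise gives product form if, and only if, the service rates lie on Askey–Wilson grids with a common base in $[0,1]$. We also characterize these noises. Under the same assumptions, a network of multi-server queues qualifies only if all its nodes have one server or all have infinitely many, and gamma noise qualifies only for exponentially growing rates.

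*Keywords:* Markov counting system; subordination; product form; batch service; Askey–Wilson grid; infinitesimal over-dispersion

## 1. Introduction

Queuing networks and compartment models owe much of their usefulness to explicit equilibria. If customers move one at a time, at a rate depending only on the content of the node they leave, the stationary distribution is proportional to a product of one factor per node [14, 16]. This *product form* holds whatever the service rates are.

Such models have little freedom in their variability. Bretó and Ionides [5] showed that, under moment conditions, a Markov counting process with unit jumps has equal infinitesimal mean and variance. They removed this constraint by multiplying the rate by Lévy white noise, which amounts to running the process on the clock of a subordinator. They then stacked the resulting compound processes, as blocks, into networks. Other time changes and noises were treated in [4, 17]. These works concern local properties, and we know of no study of which networks so constructed keep a product form. Product forms for queues in Markovian random environments [7] concern a different regime, in which the environment is part of the state.

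For batch movements with given rates, criteria for product form are known in queuing theory [3, 15] and for particle systems [8, 9]. Roughly, the rate of removing $k$ customers out of $n$ must factorize as $v(k)w(n-k)/w(n)$. These criteria leave $v$ and $w$ arbitrary. A modeler who adds noise does not choose $v$ and $w$, but a service rate and a subordinator, and the batch rates are divided differences of a Laplace exponent.

The closest classification is due to Povolotsky [18], who found the factorized models that are solvable by the Bethe ansatz. Their continuous-time versions are the $q$-Hahn process [1] and its limit, the harmonic process [11]. For linear service rates, the link between batch rates and subordinators appears in [12, 13]. Giardinà and Möhle [12] study two symmetric nodes with linear rates. Within a two-parameter family of noises, they determine when the large-population equilibrium is a beta law and when it is reversible.

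The main goal of this paper is to settle the question for arbitrary positive service rates and arbitrary noises, in closed networks that have non-reversible routing or satisfy station balance. Once any node is noisy, product form forces every node to have rates
$$\lambda_n=\alpha[n]+\beta\rho^{1-n}[n][n-1],\qquad [n]=1+\rho+\dots+\rho^{n-1},$$
with $\rho\in[0,1]$ common to all nodes. These are the eigenvalue sequences of the Askey–Wilson polynomials and their limits (see, e.g., [20]). The Laplace exponent of each noise, evaluated at these rates, must be a discrete version of the logarithmic exponent of gamma noise. No integrability is assumed, yet the $q$-Hahn and harmonic rates appear as members of the resulting family, which is strictly larger.

A second goal is to show that these conditions can always be met. When $\beta>0$, it is not evident that the prescribed values belong to any Laplace exponent. We prove that they do, and that the noise is then not unique.

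Section 2 classifies the blocks that factorize. Section 3 constructs the noises and gives examples. Section 4 treats networks, and Section 5 discusses the scope of the results. The longer existence proof is in Appendix A.

## 2. Factorization of over-dispersed blocks

A *rate function* is a sequence $\lambda=(\lambda_n)_{n\ge0}$ with $\lambda_0=0$ and $\lambda_n>0$ for $n\ge1$. Let $A$ be the generator of the death process that moves from $n$ to $n-1$ at rate $\lambda_n$. As in [5], a *noise* is a subordinator $\{L(t)\}$ with $E[L(t)]=t$. Its Laplace exponent is
$$\phi(s)=ds+\int_0^\infty(1-e^{-sx})\,\nu(dx),\qquad d\ge0,\qquad d+\int_0^\infty x\,\nu(dx)=1,\tag{1}$$
which is analytic for $\operatorname{Re}s>0$. The noise is *nontrivial* if $\nu\ne0$.

The *block* with rate function $\lambda$ and noise $L$ is the death process subordinated by $L$. On each invariant set $\{0,\dots,n\}$ its generator is [19, Chapter 6]
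$$Q=dA+\int_0^\infty(e^{xA}-I)\,\nu(dx).\tag{2}$$
Write $q(n,k)=Q(n,n-k)$ for $0\le k\le n$, so that $n$ is the number of customers present. Then $\sum_{k\ge1}q(n,k)=-q(n,0)=\phi(\lambda_n)$. For nontrivial noise, $q(n,k)>0$ whenever $1\le k\le n$. The dispersion index $\sum_kk^2q(n,k)/\sum_kkq(n,k)$ of [5] then exceeds one for $n\ge2$.

By (2), $AQ=QA$. Entry $(n,n-k)$ of this identity reads
$$(\lambda_n-\lambda_{n-k})\,q(n,k)=\lambda_n\,q(n-1,k-1)-\lambda_{n-k+1}\,q(n,k-1),\qquad 1\le k\le n.\tag{3}$$
For linear rates this is the consistency relation of [12].

We say that the block *factorizes* if there are sequences $v\ge0$ and $w>0$, with $w(0)=1$, such that
$$q(n,k)=v(k)\,\frac{w(n-k)}{w(n)},\qquad 1\le k\le n.\tag{4}$$
The cases $k=1$ and $k=n$ show that $(v,w)$ is unique up to the *rescaling* $(z^kv(k),z^nw(n))$ with $z>0$. Throughout, $[0]=0$ and $0^0=1$.

**Definition 1** (admissible rates and matched noise). A rate function is *admissible with base* $\rho\in[0,1]$ if
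$$\lambda_n=\alpha[n]+\beta\rho^{1-n}[n][n-1],\qquad n\ge1,\tag{5}$$
for some $\alpha>0$ and $\beta\ge0$. For $\rho=0$ we require $\beta=0$ and omit the second term. Given $\sigma>0$, put
$$a_n=\sigma+\frac{\lambda_n+\lambda_{n-1}-\lambda_1}{1+\rho},\qquad r_n=\sum_{j=1}^n\frac{\lambda_j-\lambda_{j-1}}{a_j},\qquad W(n)=\prod_{j=1}^n\frac{a_j}{\lambda_j}.\tag{6}$$
Let $\kappa>0$. For $\rho>0$, a noise is *$(\kappa,\sigma)$-matched* to $\lambda$ if $\phi(\lambda_n)=\kappa r_n$ for all $n$. For $\rho=0$, it is $(\kappa,\sigma)$-matched if $\phi(s)=\kappa(\alpha+\sigma)s/\{\sigma(\sigma+s)\}$.

We record some consequences. A matched noise is nontrivial, by its formula if $\rho=0$ and because $a_2>a_1$ if $\rho>0$. For $\rho>0$, admissible rates satisfy
$$\lambda_n-\lambda_{n-1}=\alpha\rho^{n-1}+\beta\rho^{1-n}[n-1](1+\rho^{n-1})>\beta(n-1).\tag{7}$$
They also satisfy
$$\lambda_n-\lambda_{n-3}=(1+\rho+\rho^{-1})(\lambda_{n-1}-\lambda_{n-2}),\qquad n\ge3,\tag{8}$$
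since the characteristic roots of (8) are $1,\rho,\rho^{-1}$. For every $\rho\in[0,1]$ we thus have $(\lambda_2-\lambda_1)/\lambda_3=\rho/(1+\rho+\rho^2)$, so $\lambda$ determines its base.

When $\lambda_n=\alpha[n]$, the values $r_n$ have an explicit interpolant. We allow $-1<\rho\le1$ in this paragraph. Here $a_n=\sigma+\lambda_{n-1}$ and $\lambda_j+\rho^j\lambda_n=\lambda_{n+j}$. Define
$$F(s)=\{\alpha+(1-\rho)\sigma\}\sum_{j\ge0}\left(\frac1{\sigma+\lambda_j}-\frac1{\sigma+\lambda_j+\rho^js}\right).\tag{9}$$
The series for $F(\lambda_n)-F(\lambda_{n-1})$ telescopes to
$$\frac{\alpha+(1-\rho)\sigma}{\sigma+\lambda_{n-1}}-(1-\rho)=\frac{\lambda_n-\lambda_{n-1}}{a_n}.$$
Hence $F(\lambda_n)=r_n$. For $\rho=0$, being matched means exactly that $\phi=\kappa F$.

**Lemma 2** (grid identity). *Suppose that $\lambda$ satisfies (8) for some complex $\rho\notin\{0,-1\}$, or that $\lambda$ is admissible with base $\rho=0$. Then, for $n\ge k\ge2$,*
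$$[k]\,(\lambda_n+\lambda_{n-1}-\lambda_{n-k+1}-\lambda_{n-k})=(1+\rho)[k-1]\,(\lambda_n-\lambda_{n-k}).\tag{10}$$

*Proof.* For $\rho=0$, both sides equal $\lambda_n-\lambda_{n-k}$. Otherwise it suffices to check a basis of the solutions of (8). For constants, both sides vanish. If $\rho\ne1$, the sequences $\rho^n$ and $\rho^{-n}$ give the common values $-(1-\rho^2)\rho^{n-k}[k][k-1]$ and $(1-\rho^2)\rho^{-n}[k][k-1]$. If $\rho=1$, the sequences $n$ and $n^2$ give $2k(k-1)$ and $2k(k-1)(2n-k)$. ∎

**Theorem 3** (sufficient and necessary conditions for factorization). *A block with nontrivial noise factorizes if, and only if, its rate function is admissible and its noise is $(\kappa,\sigma)$-matched for some $\kappa,\sigma>0$. In that case*
$$q(n,k)=\frac{\kappa}{[k]}\,\frac{W(n-k)}{W(n)},\qquad 1\le k\le n.\tag{11}$$

*Proof.* Consider an array of the form (4), extended by $q(n,0)=-\phi(\lambda_n)$, and put $c_n=\lambda_nw(n)/w(n-1)$. Multiplying (3) by $w(n)/w(n-k)$ shows that (3) is equivalent to the two families of equations
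$$v(1)(\lambda_n-\lambda_{n-1})=c_n\{\phi(\lambda_n)-\phi(\lambda_{n-1})\},\qquad n\ge1,\tag{12}$$
$$v(k)(\lambda_n-\lambda_{n-k})=v(k-1)(c_n-c_{n-k+1}),\qquad n\ge k\ge2.\tag{13}$$

*Sufficiency.* Let $\rho>0$. The $\lambda_n$ are distinct, so (3) determines $q$ from the values $\phi(\lambda_n)$, by induction on $k$. The choice $v(k)=\kappa/[k]$ and $w=W$ gives $c_n=a_n$. It satisfies (12) by the matching condition and (13) by Lemma 2. This proves (11).

Let $\rho=0$. For $1\le k<n$, entry $(n,n-k)$ of $e^{xA}$ is a Poisson probability. Hence
$$q(n,k)=(-1)^{k-1}\alpha^k\phi^{(k)}(\alpha)/k!\quad(1\le k<n),\qquad \sum_{k=1}^nq(n,k)=\phi(\alpha).$$
The right side of (11) equals $\kappa\{\alpha/(\alpha+\sigma)\}^k$ for $k<n$, and its sum over $1\le k\le n$ is $\kappa\alpha/\sigma$. So (11) holds exactly when $\phi$ and $\kappa F$ have the same Taylor series at $\alpha$, that is, exactly when the noise is matched.

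*Necessity.* Assume (4). Every $v(k)$ is positive. Put $b=v(2)/v(1)$. Summing (13) with $k=2$ gives
$$c_n=c_1+b(\lambda_n+\lambda_{n-1}-\lambda_1),$$
so (13) becomes
$$v(k)(\lambda_n-\lambda_{n-k})=b\,v(k-1)(\lambda_n+\lambda_{n-1}-\lambda_{n-k+1}-\lambda_{n-k}).\tag{14}$$
With $t=v(3)/\{bv(2)\}-1>-1$, the case $k=3$ reads
$$t(\lambda_n-\lambda_{n-3})=\lambda_{n-1}-\lambda_{n-2},\qquad n\ge3.$$
If $t=0$, then $\lambda_n$ is constant for $n\ge1$, and we set $\rho=0$. Otherwise (8) holds with $\rho+\rho^{-1}=1/t-1$, a real number different from $-2$. We may then take $\rho\in(-1,0)\cup(0,1]$, or $\rho=e^{i\theta}$ with $0<\theta<\pi$. In every case, comparing (14) with (10) at $n=k$ gives
$$[k]\,v(k)=v(1)\{b(1+\rho)\}^{k-1},\qquad k\ge1.\tag{15}$$

If $\rho=e^{i\theta}$, then (15) requires
$$\frac{[k]}{(1+\rho)^{k-1}}=\frac{\sin(k\theta/2)}{\sin(\theta/2)\{2\cos(\theta/2)\}^{k-1}}$$
to be positive for all $k$, which is false. Thus $-1<\rho\le1$.

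Rescale $(v,w)$ so that $b(1+\rho)=1$, and set $\kappa=v(1)$ and $\sigma=c_1$. In the notation (6), we then have $v(k)=\kappa/[k]$, $c_n=a_n$ and $w=W$. So (11) holds, and (12) gives $\phi(\lambda_n)=\kappa r_n$. If $\rho=0$, the first part of the proof shows that the noise is matched.

If $\rho\ne0$, every real solution of (8) with $\lambda_0=0$ has the form (5), with $\alpha=\lambda_1$ and some real $\beta$. When $\beta\ne0$, the second term dominates as $n\to\infty$. Positivity of $\lambda$ then forces $\beta>0$ and $\rho>0$.

It remains to exclude $\lambda_n=\alpha[n]$ with $-1<\rho<0$. In that case the $\lambda_n$ are distinct and converge to $\lambda_\infty=\alpha/(1-\rho)>0$. The function $F$ is meromorphic on $\mathbb C$, with poles at the distinct points
$$s_j=\lambda_\infty-(\sigma+\lambda_\infty)\rho^{-j},\qquad j\ge0.$$
Since $\phi(\lambda_n)=\kappa F(\lambda_n)$ for all $n$, the identity theorem gives $\phi=\kappa F$ in the right half-plane away from these poles. But $s_1>0$ and $\phi$ is analytic at $s_1$, a contradiction. ∎

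## 3. Noises that give factorized blocks

Theorem 3 prescribes infinitely many values of $\phi$, and (1) prescribes $\phi'(0)$. The next result shows that these requirements are compatible for every $\kappa$, as will be needed in Section 4.

**Theorem 4** (existence of matched noise). *Let $\lambda$ be admissible and let $\kappa>0$.*

*(a) If $\beta=0$, there is exactly one $\sigma>0$ for which a $(\kappa,\sigma)$-matched noise exists. That noise is unique in law, with $\phi=\kappa F$.*

*(b) If $\beta>0$, then for every sufficiently large $\sigma$ there are infinitely many $(\kappa,\sigma)$-matched noises.*

*Proof.* Part (b) is proved in Appendix A. For (a), each nonzero term of (9) is the exponent of a compound Poisson process with exponential jumps. So $F$ is the exponent of a subordinator, whose mean per unit time is
$$F'(0)=\sum_{j\ge0}\left(\frac{\alpha\rho^{2j}}{(\sigma+\lambda_j)^2}+\frac{(1-\rho)\rho^j}{\sigma+\lambda_j}\right).$$
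This decreases continuously and strictly from $\infty$ to $0$ as $\sigma$ increases. Exactly one $\sigma$ therefore gives $\kappa F'(0)=1$, and for it $\kappa F$ defines a matched noise.

Conversely, every matched noise has $\phi=\kappa F$. For $\rho=0$ this is the definition, and for $0<\rho<1$ it follows from the identity theorem. For $\rho=1$, the function $\{\phi(s)-\kappa F(s)\}/s$ is bounded and analytic in the right half-plane. Its zeros $\alpha,2\alpha,\dots$ violate the Blaschke condition, so it vanishes identically. ∎

### 3.1. The binomial beta and $q$-Hahn blocks

For $\lambda_n=\alpha n$, the matched noise has no drift and has Lévy density $\kappa\alpha e^{-\sigma x}/(1-e^{-\alpha x})$. With $c=\sigma/\alpha$,
$$q(n,k)=\kappa\binom nk\frac{\Gamma(k)\Gamma(c+n-k)}{\Gamma(c+n)},\qquad W(n)=\frac{\Gamma(c+n)}{\Gamma(c)\,n!},\qquad \kappa=\frac{\alpha}{\psi'(c)},\tag{16}$$
where $\psi$ is the digamma function. These are the rates of the binomial beta process of [5], with $c$ held fixed rather than depending on $n$, and with death parameter $\kappa/c$. They are also the rates of the harmonic process [11], and their Lévy density is known [12, 13]. Theorems 3 and 4 add that no other nontrivial noise makes a linear death process factorize.

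For $\lambda_n=\alpha[n]$ with $0<\rho<1$, put $\xi=\alpha/\{\alpha+(1-\rho)\sigma\}$. Then
$$q(n,k)=\frac{\kappa\,\xi^k}{[k]}\prod_{j=n-k+1}^n\frac{1-\rho^j}{1-\xi\rho^{j-1}},$$
which are the right-jump rates of the $q$-Hahn process [1] with base $\rho$.

### 3.2. The death process with crowding

For $\rho=1$ and $\beta>0$, the rate $\lambda_n=\alpha n+\beta n(n-1)$ describes individual deaths together with pairwise competition. The factorized blocks are
$$q(n,k)=\frac\kappa k\prod_{j=n-k}^{n-1}\frac{(j+1)(\alpha+\beta j)}{\sigma+\alpha j+\beta j^2}.$$
For generic parameters the factors are ratios of quadratics without cancellation, so these blocks lie outside the family (16).

### 3.3. Gamma noise

The gamma noise of [5] has $\phi(s)=\tau^{-1}\log(1+\tau s)$ with $\tau>0$.

**Corollary 5** (factorization under gamma noise). *A block with gamma noise factorizes if, and only if, $\lambda_n=(\rho^{-n}-1)/\tau$ for some $0<\rho<1$.*

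*Proof.* These rates are admissible, with $\alpha=(1-\rho)/(\rho\tau)$ and $\beta=(1-\rho)\alpha$. Taking $\sigma=1/(\rho\tau)$ gives $a_n=\rho^{-n}/\tau$ and $r_n=(1-\rho)n$. Since $\phi(\lambda_n)=n\tau^{-1}\log(1/\rho)$, the noise is matched.

Conversely, suppose the block factorizes. The base is positive, because $\phi$ is unbounded. Put $u_n=\rho^n$ if $\rho<1$ and $u_n=1/n$ if $\rho=1$. There are rational functions $R_1,R_2$ with
$$R_1(u_n)=\frac{1+\tau\lambda_n}{1+\tau\lambda_{n-1}},\qquad R_2(u_n)=\tau\kappa\,\frac{\lambda_n-\lambda_{n-1}}{a_n}.$$
Both sequences are bounded, so $R_1$ and $R_2$ are regular at $0$. Matching gives $R_1(u_n)=\exp R_2(u_n)$, hence $R_1=\exp R_2$ identically. A nonconstant $R_2$ would have a pole on the Riemann sphere, where $\exp R_2$ would have an essential singularity. So $R_1$ is a constant greater than one, and $1+\tau\lambda_n$ is geometric. ∎

## 4. Product form in over-dispersed Markov counting systems

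Consider $J\ge2$ nodes and an irreducible stochastic matrix $P=(p_{ij})$ with zero diagonal and stationary distribution $\pi$. Node $i$ has rate function $\lambda^{(i)}$, noise $L_i$ and batch rates $q_i$. The *closed network* is the Markov chain on $\{0,1,\dots\}^J$ with transitions
$$\boldsymbol x\to\boldsymbol x-k\boldsymbol e_i+k\boldsymbol e_j\quad\text{at rate }\;p_{ij}\,q_i(x_i,k),\qquad 1\le k\le x_i.$$
This is a Markov counting system stacked from independent blocks in the sense of [5]. Its $ij$-block has rate function $p_{ij}\lambda^{(i)}$ and a noise distributed as $\{L_i(p_{ij}t)/p_{ij}\}$.

The network has *product form* if there are positive sequences $w_i$, with $w_i(0)=1$, such that for every $N$ the stationary distribution on $\{\sum_ix_i=N\}$ is proportional to $\prod_iw_i(x_i)$. We will use either of two properties.

**P1.** The routing is not reversible: $\pi_ip_{ij}\ne\pi_jp_{ji}$ for some $i,j$.

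**P2.** Station balance holds: for every $\boldsymbol x$ and $j$, the stationary flux into $\boldsymbol x$ due to arrivals at $j$ equals the flux out of $\boldsymbol x$ due to departures from $j$.

A single one-way edge suffices for P1. Networks without noise always satisfy P2.

The next lemma adapts the criterion of [8] and [9, Proposition 3.10] to unequal nodes and general routing.

**Lemma 6** (product form and factorization). *Suppose that, for a single sequence $v$,*
$$q_i(n,k)=\pi_i\,v(k)\,\frac{w_i(n-k)}{w_i(n)}\qquad\text{for all }i\text{ and }1\le k\le n.\tag{17}$$
*Then the network has product form with weights $w_i$, and P2 holds. Conversely, supposing P1 or P2, product form with weights $w_i$ implies (17).*

*Proof.* Let $h_i(n,l)=w_i(n-l)/w_i(n)$ for $0\le l\le n$, and $h_i(n,l)=0$ for $l>n$. This array is triangular with nonzero diagonal, and $h_i(\cdot,0)=1$. Every function of $\boldsymbol x$ therefore has a unique expansion in the products $\prod_ih_i(x_i,l_i)$, with finitely many nonzero terms at each point. For $k\ge1$, expand
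$$\frac{w_i(n+k)\,q_i(n+k,k)}{w_i(n)}=\sum_{l\ge0}M_i(l,k)\,h_i(n,l).$$
Under the measure $\prod_iw_i(x_i)$, the two fluxes in P2, divided by the mass of $\boldsymbol x$, are
$$I_j(\boldsymbol x)=\sum_i\sum_{k\ge1}\sum_{l\ge0}p_{ij}M_i(l,k)\,h_i(x_i,l)\,h_j(x_j,k),\qquad O_j(\boldsymbol x)=\sum_{k=1}^{x_j}q_j(x_j,k).$$
Product form means $\sum_jI_j=\sum_jO_j$, and P2 then means $I_j=O_j$ for each $j$.

Under (17), $M_i(0,k)=\pi_iv(k)$ and $M_i(l,k)=0$ for $l\ge1$. So $I_j=O_j$, because $\pi P=\pi$.

Conversely, assume product form and fix $l,k\ge1$. For $i\ne j$, the coefficient of $h_i(x_i,l)h_j(x_j,k)$ in $\sum_jI_j=\sum_jO_j$ gives
$$p_{ij}M_i(l,k)+p_{ji}M_j(k,l)=0.\tag{18}$$
Hence $m_i=|M_i(l,k)|+|M_i(k,l)|$ satisfies $m_ip_{ij}=m_jp_{ji}$. This makes $m$ a multiple of $\pi$, and under P1 the multiple is zero. Under P2, the same coefficient in $I_j=O_j$ gives $p_{ij}M_i(l,k)=0$ for all $j$.

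In both cases $M_i(l,k)=0$ for $l\ge1$, so $q_i(n,k)=v_i(k)h_i(n,k)$ with $v_i(k)=M_i(0,k)$. The coefficient of $h_j(x_j,k)$ now gives $\sum_iv_i(k)p_{ij}=v_j(k)$. Therefore $v_i(k)=\pi_iv(k)$. ∎

**Theorem 7** (sufficient and necessary conditions for product form). *Consider a closed network with at least one nontrivial noise, and the condition*

**(C)** *all $\lambda^{(i)}$ are admissible with the same base, and there are $K>0$ and $\sigma_i>0$ such that each $L_i$ is $(K\pi_i,\sigma_i)$-matched to $\lambda^{(i)}$.*

*(a) Condition (C) implies P2 and product form, with the weights $W_i$ given by (6).*

*(b) Supposing P1 or P2, product form implies (C).*

*(c) Given $P$, admissible rate functions with a common base, and any $K>0$, there are noises satisfying (C). They are unique in law if, and only if, $\beta=0$ at every node.*

*Proof.* Under (C), equation (11) is (17) with $v(k)=K/[k]$, so Lemma 6 gives (a). Part (c) follows from Theorem 4 with $\kappa=K\pi_i$.

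For (b), Lemma 6 gives (17). One noise is nontrivial, so every $v(k)$ is positive, and hence every noise is nontrivial. By Theorem 3, each $\lambda^{(i)}$ is admissible with some base $\rho_i$, and each $L_i$ is $(\kappa_i,\sigma_i)$-matched. Since factorizations are unique up to rescaling,
$$\pi_iv(k)=\frac{\kappa_iz_i^k}{1+\rho_i+\dots+\rho_i^{k-1}}$$
for some $z_i>0$. It follows that
$$\frac{v(2)^2}{v(1)v(3)}=1-\frac{\rho_i}{(1+\rho_i)^2}.$$
The right side is strictly monotone on $[0,1]$, so the $\rho_i$ share a value $\rho$. Then $z_i=(1+\rho)v(2)/v(1)$ does not depend on $i$, and $\kappa_i=\pi_iv(1)/z_i$ is proportional to $\pi_i$. ∎

Theorem 3 also restricts stacks in which every edge has its own rate function and noise. The derivation of (18) then gives $M_{ij}(l,k)+M_{ji}(k,l)=0$, with one array per edge. Under product form, every noisy edge without a reverse edge therefore factorizes, and so has admissible rates and matched noise.

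**Corollary 8** (networks of multi-server queues). *Suppose P1, and let $\lambda^{(i)}_n=\alpha_i\min(n,s_i)$ with $s_i\in\{1,2,\dots,\infty\}$. There are noises, not all trivial, giving product form if, and only if, all $s_i=1$ or all $s_i=\infty$. In each case they form a family indexed by $K>0$.*

*(a) If all $s_i=1$, then $\phi_i(s)=\sigma_is/(\sigma_i+s)$, where $\sigma_i^2/(\alpha_i+\sigma_i)=K\pi_i$.*

*(b) If all $s_i=\infty$, the blocks are (16) with $\alpha_i/\psi'(c_i)=K\pi_i$. The equilibrium is Dirichlet-multinomial with parameters $c_1,\dots,c_J$.*

*Proof.* Admissible rates are either constant for $n\ge1$ or strictly increasing, which excludes $1<s_i<\infty$. The remaining two cases have bases $0$ and $1$, so they cannot be mixed. The formulas follow from $\kappa F'(0)=1$ and (16). ∎

Condition (C) also ties together the dispersion of the flows. Let $Z_N$ be the sum of $\prod_iW_i(x_i)$ over $\sum_ix_i=N$.

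**Corollary 9** (infinitesimal dispersion in equilibrium). *Under (C), start the network from equilibrium with $N\ge2$ customers. On every edge with $p_{ij}>0$, the ratio of infinitesimal variance to infinitesimal mean of the number of customers transferred is*
$$\frac{\sum_{k=1}^Nk^2Z_{N-k}/[k]}{\sum_{k=1}^Nk\,Z_{N-k}/[k]}>1.$$

*Proof.* By (11), batches of size $k$ cross the edge at stationary rate $K\pi_ip_{ij}Z_{N-k}/([k]Z_N)$. The state space is finite, so the infinitesimal mean and variance are the first and second moments of these rates. ∎

The construction extends to open networks. For $0\le\rho\le1$ we have
$$\frac1{[k]}=\int t^{k-1}\,m_\rho(dt),\tag{19}$$
where $m_\rho=(1-\rho)\sum_{j\ge0}\rho^j\delta_{\rho^j}$ for $\rho<1$, and $m_1$ is Lebesgue measure on $(0,1)$.

**Proposition 10** (open networks). *Let $P$ be irreducible on $\{0,\dots,J\}$ with zero diagonal, where $0$ denotes the outside, and let nodes $1,\dots,J$ satisfy (C). Take $0<z<1$ with $\sum_nz^nW_i(n)<\infty$ for all $i$. Let batches of size $k$ enter node $j$ at rate $p_{0j}q_0(k)$, where $q_0(k)=K\pi_0z^k/[k]$. Then the stationary distribution is proportional to $\prod_iz^{x_i}W_i(x_i)$, and the arrivals form a Poisson process with noise in its rate.*

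*Proof.* Put $v(k)=Kz^k/[k]$. The computation in Lemma 6 gives $I_j=O_j$ for $j\ge1$. The normalized flux into a state due to exits is $\sum_i\pi_ip_{i0}\sum_kv(k)=\sum_kq_0(k)$, which is the total rate of arriving batches. That rate is finite, so the chain does not explode, and the first claim follows.

Let $\alpha_0=\sum_kkq_0(k)$. A Poisson process of rate $\alpha_0$, run for an exponential time with mean $zt/\{\alpha_0(1-zt)\}$, has $k$ events with probability $(1-zt)(zt)^k$. Mix these exponential laws with the measure $K\pi_0\,m_\rho(dt)/\{t(1-zt)\}$. By (19), the resulting Lévy measure produces the rates $q_0(k)$, and it has unit mean by the choice of $\alpha_0$. ∎

For $\rho=1$, the arrivals are the Poisson gamma process of [5]. Feeding it into the binomial beta blocks (16) gives independent negative binomial queue lengths, as is known for the harmonic chain in equilibrium [11].

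## 5. Discussion

The sum $r_n$ is the midpoint approximation, on the grid $\lambda_0,\dots,\lambda_n$, to
$$\int_0^{\lambda_n}\frac{du}{\sigma+(2u-\lambda_1)/(1+\rho)}.$$
When $(1+\rho)\sigma>\lambda_1$, this integral is a multiple of a gamma exponent at $\lambda_n$. A matched noise can thus be read as gamma noise corrected for the discreteness of the service rates. In the setting of Theorem 7, such noise cannot be confined to part of the network without losing product form. If $\beta=0$ at every node, the single parameter $K$ determines all the noises.

Some assumption such as P1 or P2 is needed in Theorem 7(b). Take two single-server nodes, with any noise at node 1 and none at node 2, which serves at rate $\alpha_2$. The rate $G(l)$ at which at least $l$ customers leave node 1 does not depend on its content, provided that $l$ are present. Balancing the flux across a cut gives
$$\alpha_2\Pr(X_2=m+1)=\sum_{y\le m}\Pr(X_2=y)\,G(m+1-y),\qquad m<N.$$
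The coefficients do not involve $N$, so there is a product form with $w_1\equiv1$. We have not classified the product forms that occur with reversible routing and without station balance. Nor do our results cover product form at a single population size, or rates that depend on the destination node, such as infection rates.

## Appendix A. Matched noise when $\beta>0$

Throughout, $\lambda$ is admissible with $\beta>0$, so $0<\rho\le1$. We first interpolate $r_n$ by the exponent of a subordinator that may be killed or have infinite mean. We then modify its Lévy measure without changing the interpolated values.

The first step uses the classical link between rational interpolation and quadrature (see, e.g., [2]). The positivity it needs comes from (19).

**Lemma 11** (integral representation). *For every $\sigma>0$ there are $d\ge0$ and a measure $\bar\nu$ on $(0,\infty]$ such that*
$$r_n=d\lambda_n+\int_{(0,\infty]}(1-e^{-\lambda_nx})\,\bar\nu(dx),\qquad n\ge1.\tag{A.1}$$
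*On $(0,\infty)$, $\bar\nu$ has a decreasing density $f$. For $\sigma\ge1$ and $0<x\le1$,*
$$f(x)\ge c\,\sigma^{-3}e^{-3\sigma x},\tag{A.2}$$
*where $c>0$ depends only on $\lambda$.*

*Proof.* Let $r[m,n]$ be the divided difference of the data $(\lambda_j,r_j)$, $m\le j\le n$. Lemma 2 gives $[k](a_n-a_{n-k+1})=[k-1](\lambda_n-\lambda_{n-k})$. By induction on $n-m\ge1$,
$$(-1)^{n-m-1}r[m,n]=\frac1{[n-m]\,a_{m+1}\cdots a_n}.\tag{A.3}$$

Fix $N\ge1$ and let $B(y)=\prod_{j=0}^{2N}(y+\lambda_j)$. For a polynomial $p$ of degree at most $2N-1$, write $p/B=\sum_jb_j/(y+\lambda_j)$ and define $\ell(p)=-\sum_jb_jr_j$. If $p/B=1/\prod_{j=m}^n(y+\lambda_j)$ with $m<n$, then $\ell(p)$ is the left side of (A.3).

Put
$$U_i(y)=\prod_{l<i}(y+\lambda_l),\qquad V_j(y)=\prod_{2N-j<l\le2N}(y+\lambda_l).$$
For $i+j\le2N-1$, equation (A.3) gives
$$\ell(U_iV_j)=\frac{a_1\cdots a_i}{a_1\cdots a_{2N-j}}\cdot\frac1{[2N-i-j]}.$$
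Let $u\in\{0,1\}$ and $1\le M\le N$. Since $\lambda_0=0$, the polynomials $U_{i+u}/y^u$ and $V_j$ are monic of degrees $i$ and $j$. With indices $0\le i,j<M$, it follows that
$$\det\big(\ell(y^{i+j+u})\big)=\det\big(\ell(U_{i+u}V_j)\big),$$
and this is a positive multiple of $\det\big(1/[2N-u-i-j]\big)$. By (19), the last matrix is the Gram matrix of the monomials $t^{N-1-i}$ for the measure $t^{1-u}m_\rho(dt)$. That measure has infinite support, so the determinant is positive.

By Sylvester's criterion, $\ell(p^2)>0$ and $\ell(yp^2)>0$ for all nonzero real $p$ of degree less than $N$. The first inequality yields a Gauss quadrature [6, Chapter I]: there are distinct real $y_1,\dots,y_N$ and weights $\gamma_i>0$ with
$$\ell(p)=\sum_i\gamma_i\,p(y_i)\qquad\text{whenever }\deg p\le2N-1.$$
The second inequality, applied to the Lagrange polynomials of these nodes, shows that every $y_i>0$.

For $1\le n\le2N$, choose $p$ with $p/B=1/y-1/(y+\lambda_n)$, so that $\ell(p)=r_n$. The quadrature gives
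$$r_n=\int\frac{\lambda_n(\lambda_1+y)}{\lambda_n+y}\,\mu_N(dy),\qquad \mu_N=\sum_i\frac{\gamma_iB(y_i)}{y_i(\lambda_1+y_i)}\,\delta_{y_i}.\tag{A.4}$$
The case $n=1$ shows that $\mu_N$ has mass $1/\sigma$. The integrands extend continuously to the compact interval $[0,\infty]$. Hence a subsequential weak limit $\mu$ satisfies (A.4) for every $n\ge1$. This is (A.1) with
$$d=\mu\{\infty\},\qquad \bar\nu\{\infty\}=\lambda_1\mu\{0\},\qquad f(x)=\int_{(0,\infty)}y(\lambda_1+y)e^{-xy}\,\mu(dy).$$

For (A.2), define $\omega(dy)=y\,\mu(dy)/\{(\lambda_2+y)(\lambda_3+y)\}$ on $(0,\infty)$. Take the divided differences $r[1,3]$ and $r[1,4]$ in the representation by $\mu$. The atoms at $0$ and $\infty$ contribute affine functions of $\lambda_n$ and drop out. By (A.3),
$$\int\omega(dy)=\frac1{[2]a_2a_3},\qquad \int\frac{\omega(dy)}{\lambda_4+y}=\frac1{[3]a_2a_3a_4}\ge\frac2{3[2]a_2a_3a_4}.$$
The range $y>3a_4$ contributes at most $1/(3[2]a_2a_3a_4)$ to the second integral. Therefore $\omega((0,3a_4])\ge\lambda_4/(3[2]a_2a_3a_4)$, and
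$$f(x)\ge\lambda_1\lambda_2\lambda_3\,e^{-3a_4x}\,\omega((0,3a_4]).$$
Since $a_j-\sigma$ does not depend on $\sigma$, (A.2) follows. ∎

The second step uses a theorem of Fattorini and Russell [10]. *Let $0<\theta_0<\theta_1<\cdots$ satisfy $\inf_n(\theta_{n+1}-\theta_n)>0$ and $\sum_n1/\theta_n<\infty$. For all $b,\epsilon>0$ there are a constant $C$ and functions $g_m\in L^2(0,b)$ such that, for all $m,n\ge0$,*
$$\int_0^be^{-\theta_nx}g_m(x)\,dx=\mathbb I\{m=n\},\qquad \|g_m\|_2\le Ce^{\epsilon\theta_m}.$$

**Proof of Theorem 4(b).** Fix $0<\varepsilon\le1$ with $5\varepsilon<1/\kappa$. Constants $C,C'$ below depend only on $\lambda$ and $\varepsilon$.

By (7), the quoted theorem applies to $\theta_n=\lambda_n+1$, with $b=\varepsilon/2$ and $\epsilon=1$. Let $\eta_m$ be the convolution of $e^{-x}g_m(x)$ with the indicator of $[0,\varepsilon/2]$, divided by $\int_0^{\varepsilon/2}e^{-\lambda_mx}dx$. Then $\eta_m$ is supported in $[0,\varepsilon]$, and
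$$\int e^{-\lambda_nx}\eta_m(x)\,dx=\mathbb I\{m=n\},\qquad \|\eta_m\|_\infty\le Ce^{2\lambda_m},\qquad m,n\ge0.\tag{A.5}$$

*Removing the large jumps.* Take $d$ and $\bar\nu$ from Lemma 11, and put $T=4\varepsilon\sigma/\lambda_1$. Recall that $r_1=\lambda_1/\sigma$. For large $\sigma$ we have $T\ge3$ and
$$\bar\nu((T,\infty])\le \frac{r_1}{1-e^{-\lambda_1T}}\le1.$$
Let $\nu_T$ be the image of $\bar\nu$ under $x\mapsto\min(x,T)$. Replacing $\bar\nu$ by $\nu_T$ lowers the right side of (A.1) by an amount $e_n\in[0,e^{-\lambda_nT}]$.

Set $\eta=-\sum_{m\ge1}e_m\eta_m$. By (A.5) and $\lambda_0=0$, we have $\int(1-e^{-\lambda_nx})\eta(x)\,dx=e_n$ for $n\ge1$. Moreover,
$$\|\eta\|_\infty\le C\sum_{m\ge1}e^{-(T-2)\lambda_m}\le C'e^{-\lambda_1T}=C'e^{-4\varepsilon\sigma}.$$
By (A.2), this is at most $f(\varepsilon)/2$ for all large $\sigma$. So $\nu'=\nu_T+\eta(x)\,dx$ is a positive measure on $(0,T]$ that satisfies (A.1). Its density on $(0,\varepsilon]$ is at least $f(\varepsilon)/2$. By concavity of $1-e^{-\lambda_1x}$, for large $\sigma$,
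$$m':=d+\int x\,\nu'(dx)\le\frac{Tr_1}{1-e^{-\lambda_1T}}=\frac{4\varepsilon}{1-e^{-4\varepsilon\sigma}}\le5\varepsilon<\frac1\kappa.$$

*Adjusting the mean.* Fix such a $\sigma$. For $S>T$, consider the signed measure
$$\zeta_S=\delta_S-\sum_{m\ge0}e^{-\lambda_mS}\eta_m(x)\,dx.$$
By (A.5), $\int e^{-\lambda_nx}\zeta_S(dx)=0$ for every $n\ge0$. Adding a multiple of $\zeta_S$ to $\nu'$ therefore preserves (A.1).

The density part of $\zeta_S$ is supported in $[0,\varepsilon]$ and bounded uniformly in $S$, so $\int x\,\zeta_S(dx)=S+O(1)$. Thus
$$c_S=\frac{1/\kappa-m'}{\int x\,\zeta_S(dx)}$$
is positive for large $S$ and tends to zero. For all large $S$, the measure $\nu'+c_S\zeta_S$ is positive.

The subordinator with drift $\kappa d$ and Lévy measure $\kappa(\nu'+c_S\zeta_S)$ has unit mean and satisfies $\phi(\lambda_n)=\kappa r_n$ for all $n$. Its largest jump size is $S$, so different values of $S$ give different noises. ∎
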